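\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\s{\mathbf{s}}
\def\vv{\mathbf{v}}

\begin{document}
\title{Lower bounds with guaranteed accuracy for a sparse polynomial on a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a real polynomial with $t$ terms, $n$ variables and degree at most $2d$. Ghasemi, Lasserre and Marshall [Comput. Optim. Appl. 57 (2014)] bound $f$ from below on the ball $\sum x_i^{2d}\le M$ by a geometric program. Relative to the oscillation of $f$ on the ball, the error of their bound, and of the basic SONC and SAGE bounds, can be exponential in $t$ and $d$, even for binary forms. We pass to moment variables and add one explicit convex quadratic constraint. The new bound is never worse than theirs. Its relative error is at most $(nt\log 4d)^{O(\log t)}$ for forms, and at most $\exp O(\sqrt{\min(t,d)\log n})$ times this for arbitrary $f$. For forms we also remove the restriction on the degree: a closed formula gives the maximum of $|f|$ on any $\ell_p$-ball within a quasi-polynomial factor.
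\end{abstract}

\maketitle

\section{Introduction}

Minimizing a real polynomial over a ball is NP-hard, so one looks for lower bounds that are cheap to compute. We consider polynomials with many variables and high degree but comparatively few terms. The available methods fall into three groups.
\begin{itemize}
\item Hierarchies based on sums of squares \cite{lasserre}, on the arithmetic-geometric mean (AM-GM) inequality with multipliers \cite{DM,WJYP}, or on both \cite{DW}. They can reach any accuracy (see \cite{degree} for recent rates), but the programs needed are in general not of polynomial size.
\item Approximation algorithms for forms \cite{barvinok,BGGLT,HS}. These have guarantees, but either the guarantee or the running time is exponential in the degree or in the number of terms.
\item A single program built from the AM-GM inequality. Ghasemi and Marshall \cite{GM} gave a geometric program for $\R^n$, and Ghasemi, Lasserre and Marshall \cite{GLM} gave one for the ball $\sum x_i^{2d}\le M$. Further constraint sets were treated in \cite{GM2,GM3}. More general certificates came with sums of nonnegative circuit polynomials (SONC) \cite{IdW,DIdW} and with SAGE and conditional SAGE \cite{CS,MCW}.
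\end{itemize}
The programs of the third group stay small whatever the degree. However, each AM-GM inequality accounts for only one negative term, and so they miss cancellation among many terms. As we check in \S\ref{compare}, this can cost an exponential factor.

{\bf Contribution.} We strengthen the main theorem of \cite{GLM} so that the exponential loss disappears while the program stays small. For a polynomial with $t$ terms the new bound is the value of a convex program in $n+t$ unknowns. Its relative error is quasi-polynomial for forms and subexponential in general (Theorem \ref{main}). We know of no earlier bound of polynomial cost with either property when both the degree and the number of terms are unbounded. Under a standard complexity assumption, no bound of polynomial cost has polynomial relative error (Proposition \ref{hard}). Theorem \ref{forms} treats forms of any degree on any $\ell_p$-ball, including the Euclidean one. The constants in both theorems are large, so the gain is a worst-case, asymptotic one.

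\section{Main result}

\subsection*{Notation and definitions}

Let $f=\sum f_\alpha\x^\alpha\in\R[\x]$, $\x=(x_1,\dots,x_n)$, be nonconstant of degree at most $2d$. For $M>0$ put
\[B_M:=\{\x\in\R^n:\textstyle\sum_i x_i^{2d}\le M\},\qquad f_{*,M}:=\min_{B_M}f.\]
Let $A:=\{0\}\cup\{\alpha:f_\alpha\ne0\}$ and $t:=|A|$. Let $h$ be the number of distinct values of $|\alpha|=\sum_i\alpha_i$ on $A\setminus\{0\}$. Thus $h\le\min(t,2d)$, and $h=1$ for a form. The unit vectors are $\epsilon_1,\dots,\epsilon_n$, and $f_{2d,i}:=f_{2d\epsilon_i}$. The set $\Delta(f)$ consists of those $\alpha\in A\setminus\{0,2d\epsilon_1,\dots,2d\epsilon_n\}$ for which $f_\alpha\x^\alpha$ is not a square. We write $\y^a=\prod_iy_i^{a_i}$, with $0^0=1$. Quotients and exponentials of vectors are taken coordinatewise.

Our starting point is the following theorem.

\begin{proposition}[{\cite[Theorem 2.4]{GLM}}]\label{glm}
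Number the variables so that $f_{2d,1}\ge\dots\ge f_{2d,n}$. Let $\rho_M$ be the infimum of
\[Mu_1+\sum_{\alpha\in\Delta(f),\,|\alpha|<2d}(2d-|\alpha|)\left[(f_\alpha/2d)^{2d}(\alpha/\z_\alpha)^\alpha\right]^{1/(2d-|\alpha|)}\]
over $u_1,\dots,u_n>0$ and vectors $\z_\alpha\in\R^n_+$, $\alpha\in\Delta(f)$, with the same support as $\alpha$, subject to
\[\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le u_i\ \ (i\ge1),\qquad f_{2d,1}\le u_1,\qquad u_i+f_{2d,i-1}-f_{2d,i}\le u_{i-1}\ \ (i\ge2),\]
and to $(\z_\alpha/\alpha)^\alpha=(f_\alpha/2d)^{2d}$ when $|\alpha|=2d$. Then
\[f_{*,M}\ge f_{{\rm gp},M}:=f(0)+Mf_{2d,1}-\rho_M.\]
\end{proposition}

\subsection*{Problem statement}

Proposition \ref{glm} does not say how far $f_{{\rm gp},M}$ is from $f_{*,M}$. To measure this, put
\[\omega_M(f):=\max_{B_M}|f-f(0)|.\]
This number lies between one half of $\max_{B_M}f-\min_{B_M}f$ and the whole of it. The \emph{relative error} of a lower bound $\ell$ is $(f_{*,M}-\ell)/\omega_M(f)$. We want a bound $\ell\ge f_{{\rm gp},M}$, of cost polynomial in $n$, $t$ and $\log d$, whose relative error is controlled for every $f$.

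\subsection*{Main result}

Define
\[J:=\lceil\log_2(16d^2)\rceil,\quad \kappa:=30t(2J+1),\quad R:=\lceil\log_{4/3}(n\kappa)\rceil,\quad K:=3t^R,\]
so that $K=(nt\log4d)^{O(\log t)}$. For odd $k\in\N$ put $c_k:=0$, and for even $k$ put
\[c_k:=\frac1{n+1}\Big(n+\frac1{2J+1}\sum_{j=-J}^J\frac{2^j}{2^j+k}\Big).\]
Let $G$ be the $t\times t$ matrix
\[G_{\alpha\beta}:=M^{(|\alpha|+|\beta|)/2d}\prod_{i=1}^nc_{\alpha_i+\beta_i},\qquad\alpha,\beta\in A.\]

\begin{thm}\label{main}
The matrix $G$ is positive definite. Let $f_{{\rm q},M}$ be the value of the following convex program in the unknowns $\vv\in\R^A$, $\y\in\R^n_+$:
\begin{equation}\label{prog}
\left\{\begin{array}{rl}
\min&\sum_{\alpha\in A}f_\alpha v_\alpha\\[3pt]
\mbox{s.t.}&v_0=1,\quad y_1+\dots+y_n\le M,\\[3pt]
&v_{2d\epsilon_i}=y_i\quad\mbox{whenever }2d\epsilon_i\in A,\\[3pt]
&|v_\alpha|\le\y^{\alpha/2d}\ \ (\alpha\in A),\qquad v_\alpha\ge0\ \ (\alpha\in A\cap2\N^n),\\[3pt]
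(*)&\vv^TG^{-1}\vv\le K.
\end{array}\right.
\end{equation}
Then:
\begin{enumerate}
\item $f_{{\rm gp},M}\le f_{{\rm q},M}\le f_{*,M}$.
\item $f_{*,M}-f_{{\rm q},M}\le\sqrt K\,\omega_{nM}(f)$.
\item If $f$ is a form, the relative error of $f_{{\rm q},M}$ is at most
\[n\sqrt K=(nt\log4d)^{O(\log t)}.\]
For arbitrary $f$ it is at most $n\sqrt{3hK}\,\exp\big(2\sqrt{3h\log n}\big)$.
\end{enumerate}
\end{thm}

The proof is given in \S\ref{proof1}. Note that (2) is a quasi-polynomial estimate valid for every $f$, and that the radius of $B_{nM}$ is only $n^{1/2d}$ times that of $B_M$.

Proposition \ref{glm} and Theorem \ref{main} require the exponent defining the ball to be at least $\deg f$. For forms this can be avoided.

\begin{thm}\label{forms}
Let $p\ge1$ be real, and let $f$ be a form of any degree $D\ge1$ with at most $t$ terms. Put $\|f\|_p:=\max\{|f(\x)|:\sum_i|x_i|^p\le1\}$ and
\[Q:=\sum_{\alpha+\beta\in2\N^n}f_\alpha f_\beta\Big(\frac{\alpha+\beta}{2D}\Big)^{(\alpha+\beta)/p}.\]
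Then $Q\ge0$ and, for an effective absolute constant $C_0$,
\[\frac{\sqrt Q}{11\,t^{(\log_2t)/2}}\ \le\ \|f\|_p\ \le\ 2\,t^{C_0\log(2npD)}\sqrt Q.\]
\end{thm}

Thus $-2t^{C_0\log(2npD)}\sqrt Q$ is a lower bound for $f$ on the unit $\ell_p$-ball, with relative error $(2nptD)^{O(\log 2t)}$. The factor multiplying $f_\alpha f_\beta$ in $Q$ is the maximum of $\x^{\alpha+\beta}$ on that ball. So $Q$ applies the AM-GM bound to each even monomial of $f^2$ but keeps the signs of the coefficients. The proof is given in \S\ref{proof2}.

\section{Comparison with other bounds}\label{compare}

\subsection*{Comparison with the AM-GM bounds}

Let $f_{{\rm am},M}$ be the supremum of all $\gamma$ with the following property: for some $\lambda\ge0$, the polynomial $f-\gamma-\lambda(M-\sum x_i^{2d})$ is a sum of polynomials, each of which is nonnegative on $B_M\cap\R^n_+$ and has at most one negative coefficient.

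For the ball, the certificates of \cite{GLM,GM2,GM3,DIdW} have this shape. So do the conditional SAGE certificates of \cite{MCW} without polynomial multipliers, even if each orthant is treated separately. All these bounds are therefore at most $f_{{\rm am},M}$.

\begin{proposition}\label{gap}
Let $k$ be a positive multiple of $4$, let $d\ge2k$, and let $f=(x_1x_2)^{d-k}(x_1^2-x_2^2)^k$. Then
\[\frac{f_{*,2}-f_{{\rm am},2}}{\omega_2(f)}\ge\frac{(d/k)^k}{16d}-3,\qquad
\frac{f_{*,2}-f_{{\rm q},2}}{\omega_2(f)}\le(k\log d)^{O(\log k)}.\]
\end{proposition}

\begin{proof}
The second estimate is Theorem \ref{main}(3). Write $\omega=\omega_2(f)$. If $\x\in B_2$ and $|x_2|=e^{-u}|x_1|$ with $u\ge0$, then $|f(\x)|\le2e^{-(d-k)u}(2u)^k$. By symmetry and maximization in $u$,
\[\omega\le2\Big(\frac{2k}{e(d-k)}\Big)^k\le2\Big(\frac{4k}{ed}\Big)^k.\]
Put $r=1-1/d$, $a=(1,\sqrt r)$ and $b=(\sqrt r,1)$. Define a linear functional by $L(\x^\alpha)=\max(a^\alpha,b^\alpha)$. If $g$ has at most one negative coefficient, then $L(g)\ge g(a)$ or $L(g)\ge g(b)$, according to which point gives the maximum at the negative term. Also $L(1)=1$ and $L(2-x_1^{2d}-x_2^{2d})=0$. Hence $f_{{\rm am},2}\le L(f)$.

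Since $f=\sum_j(-1)^j\binom k{k/2+j}x_1^{d+2j}x_2^{d-2j}$, we have
\[L(f)=f(a)+f(b)-r^{d/2}\sum_j(-1)^j\binom k{k/2+j}r^{|j|}.\]
The last sum is the mean over the circle of $(2-2\cos\theta)^{k/2}$ times the Poisson kernel. That kernel is at least $(1-r)/(1+r)\ge1/(2d)$, so the sum is at least $\binom k{k/2}/(2d)$. As $r^{d/2}\ge1/2$ and $f_{*,2}\ge-\omega$,
\[f_{*,2}-f_{{\rm am},2}\ge\frac{2^k}{4d(k+1)}-3\omega.\]
Divide by $\omega$ and use $(e/2)^k\ge(k+1)/2$.
\end{proof}

For $d=2k$ the relative error thus drops from $2^{\Omega(d)}$ to $d^{O(\log d)}$. For the five-term forms with $k=4$ it drops from $\Omega(d^3)$ to a power of $\log d$.

\begin{rem}\label{closed}
The proof of the error estimates uses only the constraints $v_0=1$ and $(*)$. This has two consequences.

(1) One can add $(*)$ to any relaxation written in moment variables, such as the dual conditional SAGE program of \cite{MCW}. The result is a valid bound, at least as good as the one it started from, which satisfies parts (2) and (3) of Theorem \ref{main}.

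(2) Let $\tilde f\in\R^A$ be the coefficient vector of $f-f(0)$. Parts (2) and (3) already hold for the explicit lower bound
\begin{equation}\label{explicit}
f_{{\rm ex},M}:=f(0)-\sqrt{K\,\tilde f^TG\tilde f}\ \le\ f_{{\rm q},M}.
\end{equation}
The program (\ref{prog}) is not a geometric program. But $\max(f_{{\rm gp},M},f_{{\rm ex},M})$ has all three properties in Theorem \ref{main} and needs only a geometric programming solver.
\end{rem}

\subsection*{Comparison with semidefinite bounds and approximation algorithms}

Lasserre's first relaxation on $B_M$ uses a matrix of order $\binom{n+d}d$. We do not claim that $f_{{\rm q},M}$ is better than that bound when the latter can be computed.

For forms of fixed degree $D\ge3$ on $\ell_p$-balls with $p\ge2$, Hou and So \cite{HS} obtain a factor of order $(n/\log n)^{D/2-1}$. On the Euclidean sphere, Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite[Theorem 1.1]{BGGLT} obtain the factor $2^{O(D)}\sqrt{t/q}$ in time $n^{O(q)}$, where $q\le n$ is a multiple of $2D$. These algorithms also produce a point, which ours do not, and their factors are better for small $D$. Theorem \ref{forms} replaces the exponential dependence on $D$ by $D^{O(\log t)}$.

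The idea of estimating the maximum of a fewnomial by an integral norm goes back to Barvinok \cite{barvinok}. With the uniform measure on the sphere he gets the factor $\binom{n+D-1}D^{1/2}$ from the $L^2$ norm, and from higher norms an approximation scheme that is polynomial for fixed $t$. We use other measures, for which the $L^2$ norm already gives a quasi-polynomial factor.

\section{Cost of the computations}

The program (\ref{prog}) has $n+t$ unknowns and $O(n+t)$ constraints. After scaling to $M=1$, the matrix $G$ is rational and takes $O(nt^2\log4d)$ arithmetic operations to form. Suppose $f$ has rational coefficients and is given by $N$ bits, with exponents in binary. Then the number under the root in (\ref{explicit}) can be computed exactly in time polynomial in $N$. For forms, the resulting bound has relative error $2^{O(\log^2N)}$.

The next proposition shows that a superpolynomial factor should be expected. Its proof is the usual amplification by powers; compare \cite{HV}.

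\begin{proposition}\label{hard}
Let $0<\varepsilon<1$. Unless every problem in NP can be solved in quasi-polynomial time, no polynomial-time algorithm gives lower bounds for all forms on $B_1$ with relative error at most $2^{(\log N)^{1-\varepsilon}}$.
\end{proposition}

\begin{proof}
Consider $m$ equations $x_ix_jx_l=b_{ijl}$ over $\{\pm1\}$, each in three distinct variables, with $n\le3m$. By H{\aa}stad \cite{hastad}, it is NP-hard to distinguish systems in which $0.95m$ equations can be satisfied from those in which at most $0.55m$ can. The maximum of $P=\sum b_{ijl}x_ix_jx_l$ on $[-1,1]^n$ is at least $0.9m$ in the first case and at most $0.1m$ in the second.

Let $k$ be the least odd integer above $(\log m)^{2/\varepsilon}$. Let $f=P^k$, and let $d$ be least with $2d\ge3\max(k,\log_2n)$. The ball $B_1$ lies between $n^{-1/2d}[-1,1]^n$ and $[-1,1]^n$, and $f$ is odd. So $-f_{*,1}=\omega_1(f)$ is at least $(0.45m)^k$ in the first case and at most $(0.1m)^k$ in the second.

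Since $N\le m^{O(k)}$, the assumed relative error is at most $2^k$ for large $m$. The computed bound $\ell$ then satisfies $\omega_1(f)\le-\ell\le(1+2^k)\omega_1(f)$. This separates the two cases in time $m^{O(k)}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof1}

The main point is that $(*)$ holds for the vector of monomials of any point of $B_M$. This amounts to bounding a sparse polynomial by an $L^2$ norm. In logarithmic coordinates we move the point by a random walk. Each step costs a factor $t$ but acts on all the coordinates at once, so a logarithmic number of steps is enough.

An \emph{exponential sum with $t$ terms} is a function $g(\z)=\sum_{j=1}^tg_je^{a_j\cdot\z}$ with $g_j\in\R$ and $a_j\in\R^n$.

\begin{lemma}\label{trace}
Let $g$ be such a sum. Let $X,Y$ be random vectors on one probability space for which all $e^{a_j\cdot X}$ and $e^{a_j\cdot Y}$ are square integrable. If $Y'$ is a copy of $Y$ independent of $X$, then
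\[(\E\,g(X+Y))^2\le t\,\E\,g(X+Y')^2.\]
In particular, if $U,U'$ are bounded, independent and identically distributed, then
\begin{equation}\label{sym}
g(\s)^2\le t\,\E\,g(\s+U-U')^2\qquad(\s\in\R^n).
\end{equation}
\end{lemma}

\begin{proof}
The operator $\phi\mapsto\sum_jg_je^{a_j\cdot X}\,\E[e^{a_j\cdot Y}\phi]$ on $L^2$ has rank at most $t$. Its trace is $\E g(X+Y)$, and its squared Hilbert--Schmidt norm is $\E g(X+Y')^2$. The absolute value of the trace is at most the sum of the singular values, so Cauchy--Schwarz gives the first claim. For (\ref{sym}) take $X=\s+U$ and $Y=-U$.
\end{proof}

The comparison of trace and rank is classical. It also underlies the lower bounds for Schur products of Vyb\'iral \cite{vybiral} and Khare \cite{khare}. For $n=1$ and uniform $U$, (\ref{sym}) is the $L^2$ case of an inequality of Borwein and Erd\'elyi \cite{BE2}.

Let $I$ be a compact interval or a closed half-line. The \emph{walk in $I$} is the Markov chain that stays at $z$ with probability $1/2$ and moves to each of $z\pm{\rm dist}(z,\partial I)$ with probability $1/4$. It is a martingale with values in $I$, and it is absorbed at $\partial I$. The probability that it is not absorbed after $R$ steps is at most $(3/4)^R$.

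\begin{lemma}\label{walk}
Let $R\ge1$ be any integer. Let $Z_1,\dots,Z_n$ be the positions after $R$ steps of independent walks in $I_1,\dots,I_n$, started at $s_1,\dots,s_n$. Then $g(\s)^2\le t^R\,\E g(Z)^2$ for every exponential sum $g$ with $t$ terms.
\end{lemma}

\begin{proof}
One step from $\z$ has the law of $\z+U-U'$, where the $U_i$ are independent and uniform on $\{0,{\rm dist}(z_i,\partial I_i)\}$. Apply (\ref{sym}) $R$ times.
\end{proof}

We shall use each of the following observations twice.

\emph{Products.} Let $g$ be a polynomial, and let $\rho_i,\mu_i$ be measures on $\R$. Suppose that $\int P^2d\rho_i\le(1+1/n)\int P^2d\mu_i$ whenever $P$ arises from $g$ by fixing all the variables but $x_i$. Replacing one factor at a time gives
\begin{equation}\label{tensor}
\int g^2\,d(\rho_1\otimes\dots\otimes\rho_n)\le e\int g^2\,d(\mu_1\otimes\dots\otimes\mu_n).
\end{equation}

\emph{Signs.} Split a polynomial with at most $t$ terms as $g=\sum_kg_k$ according to the class of the exponent modulo $2\N^n$, and let $g_k$ have $t_k$ terms. Each $g_k^2$ is even in every variable. The $g_k$ are orthogonal for any measure $\mu$ with finite moments that is invariant under sign changes. Since $\sum t_k^R\le t^R$, Cauchy--Schwarz gives
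\begin{equation}\label{signs}
\sum_kt_k^{R/2}\|g_k\|_{L^2(\mu)}\le t^{R/2}\|g\|_{L^2(\mu)}.
\end{equation}

Now let $\sigma$ be the probability measure on $[0,1]$ with density $\frac1{2J+1}\sum_{j=-J}^J2^jx^{2^j-1}$, and let $\mu_+=(n\delta_1+\sigma)/(n+1)$. Let $\mu$ be the law of a vector whose coordinates are independent and symmetric, with absolute values of law $\mu_+$. Then $\int\x^\gamma d\mu=\prod_ic_{\gamma_i}$.

\begin{lemma}\label{one}
If $P\in\R[x]$ has degree at most $2d$ and at most $t$ terms, then $\max_{[0,1]}P^2\le\kappa\int P^2d\sigma$.
\end{lemma}

\begin{proof}
Normalize so that $\max_{[0,1]}|P|=1$, and put $\delta=1/(16d^2)$. Markov's inequality gives $|P'|\le8d^2$ on $[0,1]$, so $|P(x_0)|\ge1/2$ for some $x_0\in[\delta,1-\delta]$. Then $s=-\log x_0$ lies in $[\delta,1/\delta]$, and there is an integer $j$ with $|j|\le J$ and $1/2<2^js\le1$. On $[0,2s]$ we have $2^je^{-2^jz}\ge e^{-2}/s$. Apply (\ref{sym}) to $P(e^{-z})$ with $U$ uniform on $[0,s]$:
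\[\frac14\le\frac ts\int_0^{2s}P(e^{-z})^2dz\le e^2t\int_0^1P(x)^2\,2^jx^{2^j-1}dx\le e^2t(2J+1)\int P^2d\sigma.\]
Finally, $4e^2<30$.
\end{proof}

\begin{lemma}\label{nik}
If the exponents of $g\in\R[\x]$ lie in $A$, then $g^2\le K\int g^2d\mu$ on $[-1,1]^n$.
\end{lemma}

\begin{proof}
Let $\x\in(0,1]^n$. Run walks in $I_i=[0,\infty)$ from $s_i=-\log x_i$ for $R=\lceil\log_{4/3}(n\kappa)\rceil$ steps, and let $\rho_i$ be the law of $e^{-Z_i}$. For $P$ as in Lemma \ref{one},
\[\int P^2d\rho_i\le P(1)^2+(3/4)^R\kappa\int P^2d\sigma\le\Big(1+\frac1n\Big)\int P^2d\mu_+.\]
Lemma \ref{walk}, applied to $g_k(e^{-\z})$, and (\ref{tensor}) give $g_k(\x)^2\le e\,t_k^R\int g_k^2d\mu$ for every parity class. By continuity and evenness this holds on all of $[-1,1]^n$. Take square roots, sum over $k$, and use (\ref{signs}).
\end{proof}

We can now prove the theorem. Identify $g\in\R^A$ with the polynomial having these coefficients. Then
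\begin{equation}\label{gram}
g^TGg=\int g(M^{1/2d}\x)^2\,d\mu(\x).
\end{equation}
The support of $\mu$ is $[-1,1]^n$, so $G$ is positive definite. The function $\y^{\alpha/2d}$ is concave because $|\alpha|\le2d$. Hence (\ref{prog}) is convex, and its feasible set is compact.

\emph{Part} (1). For $\x\in B_M$ put $v_\alpha=\x^\alpha$ and $y_i=x_i^{2d}$. As $M^{-1/2d}\x\in[-1,1]^n$, Lemma \ref{nik} and (\ref{gram}) give $(g^T\vv)^2\le Kg^TGg$ for all $g\in\R^A$. The choice $g=G^{-1}\vv$ yields $(*)$. The other constraints clearly hold, so $f_{{\rm q},M}\le f_{*,M}$.

Next let
\[\hat f=f(0)+\sum_if_{2d,i}x_i^{2d}-\sum_{\alpha\in\Delta(f)}|f_\alpha|\x^\alpha.\]
The programs of Proposition \ref{glm} for $f$ and $\hat f$ coincide, so $\hat f\ge f_{{\rm gp},M}$ on $B_M$. If $(\vv,\y)$ is feasible, then
\[\sum_\alpha f_\alpha v_\alpha\ge\hat f(y_1^{1/2d},\dots,y_n^{1/2d})\ge f_{{\rm gp},M}.\]

\emph{Part} (2). For feasible $\vv$, Cauchy--Schwarz and $(*)$ give $(\tilde f^T\vv)^2\le K\tilde f^TG\tilde f$, which proves (\ref{explicit}). The cube $M^{1/2d}[-1,1]^n$ lies in $B_{nM}$, so $\tilde f^TG\tilde f\le\omega_{nM}(f)^2$ by (\ref{gram}). Since $f_{*,M}\le f(0)$,
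\[f_{*,M}-f_{{\rm q},M}\le f_{*,M}-f_{{\rm ex},M}\le\sqrt K\,\omega_{nM}(f).\]

\emph{Part} (3). It suffices to compare $\omega_{nM}(f)$ with $\omega_M(f)$. Fix $\x\in B_M$ and put $u(r)=f(r^{1/2d}\x)-f(0)$. This is a combination of powers $r^{\lambda_1},\dots,r^{\lambda_h}$ with distinct $\lambda_j\in(0,1]$, and $|u|\le\omega_M(f)$ on $[0,1]$. We must bound $|u(n)|$. If $h=1$, then $|u(n)|\le n\,\omega_M(f)$.

In general we use the M\"untz--Legendre functions
\[L_k(r)=\frac1{2\pi i}\oint\prod_{j<k}\frac{z+\lambda_j+1}{z-\lambda_j}\cdot\frac{r^z}{z-\lambda_k}\,dz,\qquad k=1,\dots,h,\]
where the contour surrounds all the $\lambda_j$. They span the same space as the $r^{\lambda_j}$ and satisfy $\int_0^1L_kL_l=\delta_{kl}/(1+2\lambda_k)$; see \cite[\S3.4]{BE}. Integrating over $|z|=1+a$, $a>0$, gives
\[|L_k(n)|\le(1+3/a)^hn^{1+a}\le n\exp(3h/a+a\log n).\]
The infimum over $a$ is $n\exp(2\sqrt{3h\log n})$. Expand $u$ in the $L_k$ and apply Cauchy--Schwarz to get
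\[|u(n)|\le n\sqrt{3h}\,\exp\big(2\sqrt{3h\log n}\big)\,\omega_M(f).\]
Together with part (2), this completes the proof. \qed

\section{Proof of Theorem \ref{forms}}\label{proof2}

In this section $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection*{Step 1: a measure with the AM-GM constants as moments}

For $0<u<\pi$ put $\psi(u)=1-u\cot u+\log(u/\sin u)$. Let $U$ be uniform on $(0,\pi)$, let $\xi$ be an independent exponential variable of mean $1$, and put $S=\log\xi-\psi(U)$. This is the classical representation of a totally skewed stable law of index $1$ \cite{zolotarev}. We derive the two facts about it that we need.

For $b>0$, Hankel's formula reads $b^b/\Gamma(b+1)=\frac1{2\pi i}\int(e^z/z)^b\,dz/z$. Take the contour $z=u\cot u+iu$, $|u|<\pi$. On it $e^z/z=e^{1-\psi(|u|)}$ and $dz/z=i\,du+d\log(u/\sin u)$. The last term contributes nothing, by parity. Hence
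\begin{equation}\label{mom}
\E e^{bS}=\Gamma(b+1)\,\E e^{-b\psi(U)}=(b/e)^b\qquad(b\ge0).
\end{equation}

Next, $\psi$ increases from $0$ to $\infty$, with $\psi'=u+(1-u\cot u)^2/u$. We have $0\le1-u\cot u\le\psi$, and $1-u\cot u\le u$ for $u\le1$. So $\psi'\le\pi+\psi^2$, and $\psi(U)$ has a density $\varphi(w)\ge c/(1+w^2)$ on $(0,\infty)$. The density of $S$ is $\nu(z)=\int_{e^z}^\infty e^{-y}\varphi(\log y-z)\,dy$. Keep only the range $y\le e^z+1$, where $\log y-z\le1+|z|$. This gives
\begin{equation}\label{dens}
\nu(z)\ge c\,e^{-e^z}/(1+z^2).
\end{equation}

Let $X$ have independent symmetric coordinates, with $|X_i|$ distributed as $e^{S/p}$. For a polynomial $g$ put
\[N(g)^2=\E g(X)^2,\qquad W(g)^2=\max_{\R^n}\ g(\x)^2e^{-\sum|x_i|^p}.\]
By (\ref{mom}) and homogeneity,
\[N(f)^2=\Big(\frac{2D}{ep}\Big)^{2D/p}Q,\qquad W(f)^2=\Big(\frac{2D}{ep}\Big)^{2D/p}\|f\|_p^2.\]
In particular $Q\ge0$, which also follows from the Hilbert space embedding of the Jensen--Shannon divergence \cite{FT}. It remains to compare $N(f)$ with $W(f)$.

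\subsection*{Step 2: $N(f)\le11\,t^{(\log_2t)/2}\,W(f)$}

Fix signs and put $g(\z)=f(\pm e^{z_1/p},\dots,\pm e^{z_n/p})$. Let $V_k$ be the mean of $k$ independent vectors, each with independent coordinates distributed as $S$. Put $N_k=(\E g(V_k)^{2k})^{1/2k}$. Since $N(f)^2$ is the average of $N_1^2$ over the signs, it suffices to bound $N_1$.

The sum $g^q$ has at most $T_q=\binom{q+t-1}q$ terms, and its exponents are nonnegative. Lemma \ref{trace} for $g^{2k}$, with both random vectors equal to $V_k/2$, gives $N_k^{4k}\le T_{2k}N_{2k}^{4k}$. Therefore
\[N_1\le\prod_{q=2,4,8,\dots}T_q^{1/2q}\cdot\limsup_{k\to\infty}N_k.\]
At most $\log_2t$ factors have $q\le t$, and each of these is at most $\sqrt t$. For $q>t$ we have $T_q\le(2eq/t)^t$. As $\log(2er)/r$ decreases for $r\ge1$, the logarithms of the remaining factors add up to at most $\frac12\sum_{j\ge0}2^{-j}\log(2^{j+1}e)=\log(4e)$. So the product is at most $11\,t^{(\log_2t)/2}$.

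By (\ref{mom}), the $j$th moment of $ke^{V_{k,i}}$ is $(j/e)^j\le j!$. Hence $\E\exp(\theta ke^{V_{k,i}})\le1/(1-\theta)$ for $0<\theta<1$. By homogeneity $f(\x)^2\le\theta^{-2D/p}W(f)^2e^{\theta\sum|x_i|^p}$, and so
\[N_k\le\theta^{-D/p}(1-\theta)^{-n/2k}W(f).\]
Letting $k\to\infty$ and then $\theta\to1$ gives $\limsup N_k\le W(f)$.

\subsection*{Step 3: estimates in one variable}

Put $\Lambda=4D^2$. Let $\chi(y)=e^y$ for $0\le y\le\Lambda$, and $\chi(y)=(ey/\Lambda)^\Lambda$ for $y\ge\Lambda$. Then $\chi$ is increasing, $\log\chi(e^z)$ is convex in $z$, and $\chi(y)\le\min(e^y,e^{\Lambda+y/2})$. Since $e^S\le\xi$ and $\psi(u)=O(1/(\pi-u))$,
\begin{equation}\label{chi}
\E\Big[\chi(e^S)\sqrt{1+|S|}\Big]\le\E\Big[\chi(\xi)\sqrt{1+|\log\xi|}\Big]\cdot\E\sqrt{1+\psi(U)}\le C\Lambda^2.
\end{equation}

We claim that every $P\in\R[x]$ of degree at most $D$ satisfies
\begin{equation}\label{major}
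P(x)^2\le Cp^2\Lambda^4\,\chi(x^p)\,\E P(e^{S/p})^2\qquad(x\ge0).
\end{equation}
Assume $P\ne0$, and let $w=\max_{x\ge0}P(x)^2e^{-x^p}$ be attained at $x_0$. By Markov's inequality, $x^{-2D^2}\max_{[0,x]}|P|$ is nonincreasing in $x$. Applying this beyond $x=\Lambda^{1/p}$ gives $P(x)^2\le w\chi(x^p)$ for all $x\ge0$. As $\chi(y)<e^y$ for $y>\Lambda$, it follows that $x_0^p\le\Lambda$.

The interval $I=[x_0,(x_0^p+1)^{1/p}]$ has length at least $1/(p(\Lambda+1))$. By (\ref{dens}), the density of $e^{S/p}$ at $x\in I$, $x>0$, is at least
\[\frac{c\,e^{-x^p}}{p\,x(1+\log^2x)}\ge\frac{c\,e^{-x_0^p}}{p\Lambda^2}.\]
Expansion in Legendre polynomials gives $P(x_0)^2\le(D+1)^2|I|^{-1}\int_IP^2$. Hence $w\le Cp^2\Lambda^4\,\E P(e^{S/p})^2$, which proves (\ref{major}).

\subsection*{Step 4: a walk adapted to the law of $S$}

Fix $s\le\log\Lambda$. Put $b=e^s$ and $H_s(z)=e^{-b-b(z-s)}$. By (\ref{mom}) and its derivative in $b$, the measure $\nu_s(dz)=H_s(z)^{-1}\nu(z)\,dz$ is a probability measure with mean $s$. Let
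\[\tau=\int_{z>s}(z-s)\,d\nu_s=\int_{z<s}(s-z)\,d\nu_s.\]
By (\ref{dens}), $\tau\ge c\int_s^{\log(b+1)}(z-s)(1+z^2)^{-1}dz$. If $s\le-2$, the part $[-1,0]$ of this integral gives $\tau\ge c(1+|s|)$. Otherwise the range has length at least $1/(\Lambda+1)$ and lies in $[-\Lambda,\Lambda]$, so $\tau\ge c\Lambda^{-4}$. In both cases
\begin{equation}\label{tau}
(1+|s|)/\tau\le C\Lambda^5.
\end{equation}

As in the Skorokhod embedding, choose a random interval $[l,r]$, with $l<s<r$, according to the probability measure $\tau^{-1}(r-l)\,\nu_s(dl)\,\nu_s(dr)$. Run the walk in $[l,r]$ from $s$ for $R$ steps, with $R$ to be chosen. Call its final position $Z$, let $\mathcal N$ be the event that it is not absorbed, and put $\eta=(3/4)^R$.

Let $\lambda(z)=(r-z)/(r-l)$. Given the interval, the martingale property gives $\E\lambda(Z)=\lambda(s)$. So the conditional probabilities of $Z=l$ and $Z=r$ are at most $\lambda(s)$ and $1-\lambda(s)$. Averaging over the interval yields
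\begin{equation}\label{abs}
\E[F(Z);\mathcal N^c]\le\int F\,d\nu_s\qquad\mbox{for all }F\ge0.
\end{equation}

On $\mathcal N$ we use the convexity of $\Phi(z)=H_s(z)\chi(e^z)$. It gives $\Phi\le\lambda\Phi(l)+(1-\lambda)\Phi(r)$ on $[l,r]$, and hence
\[\E[\Phi(Z);\mathcal N\mid l,r]\le\Phi(l)\min(\eta,\lambda(s))+\Phi(r)\min(\eta,1-\lambda(s)).\]
For fixed $l$, the coefficient of $\Phi(l)\,\nu_s(dl)$ in the average of the right side is
\[\frac1\tau\int_{r>s}\min\big(\eta(r-l),\,r-s\big)\,\nu_s(dr)\le\min\Big(\eta\Big(1+\frac{|l-s|}\tau\Big),1\Big).\]
The same holds with $l$ and $r$ exchanged. Using $\min(a,1)\le\sqrt a$, and then (\ref{chi}) and (\ref{tau}), we obtain
\[\E[\Phi(Z);\mathcal N]\le\sqrt\eta\ \E\Big[\chi(e^S)\sqrt{1+|S-s|/\tau}\Big]\le C\Lambda^5\sqrt\eta.\]
Together with (\ref{abs}) and (\ref{major}), this shows that for $\deg P\le D$,
\begin{equation}\label{dom}
\E\big[H_s(Z)P(e^{Z/p})^2\big]\le\big(1+Cp^2\Lambda^9\sqrt\eta\big)\,\E P(e^{S/p})^2.
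\end{equation}
Choose $R\ge1$, independent of $s$ and of size $O(\log(2npD))$, so that the factor on the right is at most $1+1/n$.

\subsection*{Step 5: $W(f)\le\sqrt e\,t^{R/2}N(f)$}

Let $f_k$ be a parity class of $f$, with $t_k$ terms, and let $\x=e^{\s/p}$ with all $s_i\le\log\Lambda$. Perform Step 4 independently in each coordinate. The function $f_k(e^{\z/p})\prod_iH_{s_i}(z_i)^{1/2}$ is an exponential sum with $t_k$ terms. Apply Lemma \ref{walk} to it for fixed intervals, and then average over the intervals. By (\ref{dom}) and (\ref{tensor}),
\[f_k(\x)^2e^{-\sum x_i^p}\le t_k^R\,\E\Big[f_k(e^{Z/p})^2\prod_iH_{s_i}(Z_i)\Big]\le e\,t_k^R\,N(f_k)^2.\]
Since $f_k$ is a form of degree $D$, the maximum defining $W(f_k)$ is attained where $\sum|x_i|^p=2D/p\le\Lambda$. Continuity and evenness therefore give $W(f_k)^2\le e\,t_k^RN(f_k)^2$. Finally, by (\ref{signs}),
\[W(f)\le\sum_kW(f_k)\le\sqrt e\,t^{R/2}N(f).\]
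With Steps 1 and 2, this proves the theorem. \qed

\end{document}
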